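# Tight Bounds for Confluent Flows in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In a confluent flow, each node forwards everything it holds to one out-neighbor. A single-commodity confluent flow therefore partitions a directed graph with node demands and $k$ sinks into $k$ trees. Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta showed how to keep the load of the heaviest tree within a factor $1+\ln k$ of the optimal splittable congestion. We determine the best possible guarantee for the entire vector of loads.

Every instance has a splittable *profile* $\lambda_1\ge\dots\ge\lambda_k$, whose first entry is the optimal splittable congestion. Our main result is a deterministic polynomial-time algorithm for finding a confluent flow whose load vector is majorized by the vector $\hat\lambda$ with entries $\hat\lambda_i=\sum_{j\ge i}\lambda_j/j$. For every profile, there is an instance on which this cannot be improved. Unless P = NP, the algorithm has the optimal approximation ratio for every fixed $k$ and all symmetric norms of the loads at once. For the $\ell_p$ norm, $1<p<\infty$, this ratio is at most $p$ and tends to $p$ as $k$ grows.

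We prove two further results for instances that have a splittable flow of congestion at most 1. First, a fraction $1-e^{-1/2}>0.39$ of the demand can be routed confluently with congestion at most 1, improving on $1/3$. Second, there exists a random confluent flow whose rounding errors at the sinks are dominated, in the convex order, by independent centered exponential variables.

## 1 Introduction

This paper studies how evenly a *confluent flow* can spread demand over the sinks of a directed graph. Confluence means that no node uses more than one outgoing edge. The constraint appears whenever forwarding is governed by a single next hop, as in routing tables and evacuation plans. The *load* of a sink is the total demand that reaches it, and the largest load is the *congestion*.

Chen et al. [3] proved that a splittable flow of congestion $C$ to $k$ sinks can be rounded in polynomial time to a confluent flow of congestion at most $(1+\ln k)C$. They gave an instance requiring $H_kC$, where $H_k=1+\frac12+\dots+\frac1k$. They also showed that approximation within $\frac12\log_2k$ is NP-hard.

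Their upper bound treats every part of the network as if it were as congested as the worst bottleneck, and it concerns only the largest load. We ask what can be guaranteed for all the loads together, in terms of all the bottlenecks.

### 1.1 Our results

Let $M(c)$ be the largest amount of demand that can be routed fractionally with congestion at most $c$. There is a unique vector $\lambda_1\ge\dots\ge\lambda_k\ge0$ with $M(c)=\sum_j\min(c,\lambda_j)$ for all $c\ge0$. We call it the *profile*, and we put

$$\hat\lambda_i=\sum_{j=i}^k\frac{\lambda_j}{j}\qquad(1\le i\le k).$$

Write $y\preceq z$ if $y$ and $z$ have the same sum and, for every $\ell$, the $\ell$ largest entries of $y$ sum to at most the $\ell$ largest entries of $z$. The load vector $L$ of any confluent flow satisfies $\lambda\preceq L$.

- Our main result is a deterministic polynomial-time algorithm that finds a confluent flow with $L\preceq\hat\lambda$ (Section 4). For every profile, we give an instance on which all confluent flows have $L\succeq\hat\lambda$ (Section 3.1).

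The first of these $k$ inequalities already strengthens the main theorem of [3], since it bounds the congestion by

$$\lambda_1+\frac{\lambda_2}2+\dots+\frac{\lambda_k}k\;\le\;H_kC\;\le\;(1+\ln k)C.$$

Together, the inequalities settle the approximability of every symmetric norm.

- The flow we find approximates every symmetric norm of the loads within $\max_\lambda\|\hat\lambda\|/\|\lambda\|$. For each fixed $k$ and each such norm, no smaller ratio is achievable in polynomial time unless P = NP (Sections 3.2 and 4.3). For $\ell_p$ with $1<p<\infty$, the ratio is at most $p$ and tends to $p$ with $k$. For the sum of the $\ell$ largest loads, it is $1+H_k-H_\ell$.

The algorithm uses the aggregation and cycle-breaking operations of [3], with three new ingredients. First, it never lets the in-flow of a sink exceed one unit. This keeps streams that come from a heavily loaded region apart while a lightly loaded region is being rounded. Second, its potential is the expected objective after an independent exponential variable is added at each active sink. Third, the analysis replays a single execution on other profiles, which reduces the general bound to profiles with entries 0 and 1.

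Our remaining results assume a splittable flow that routes all demands with congestion at most 1.

- In polynomial time, a set of nodes holding a fraction $1-e^{-1/2}$ of the demand can be routed confluently with congestion at most 1. The guaranteed fraction tends to $1-1/e$ as the largest demand tends to zero, and this limit is best possible (Section 5).

- Let $b$ be the vector of sink congestions of the splittable flow, and let $X$ have independent exponential entries of mean 1. There exists a random confluent flow with $\mathbb E\,\Phi(L)\le\mathbb E\,\Phi(b+X-\mathbf 1)$ for every convex $\Phi$, symmetric or not (Section 6).

### 1.2 Related work

Congestion minimization for confluent flows was introduced by Chen, Rajaraman and Sundaram [4]. The work closest to ours is [3]. Its rounding theorem is the one used in recent algorithms for spanning tree congestion [1, 10], and its existence theorem for $k$-connected graphs was recently made algorithmic [8]. For demand maximization, the preliminary version of [3] routes $1/6$ of the demand and the journal version routes $1/3$.

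Our gap instance is the triangular graph of [3] with different demands. The use of two-disjoint-paths gadgets goes back to Guruswami et al. [7]. They were arranged along a binary tree in [3], and at the crossings of a half-grid by Shepherd and Vetta [15], who study nonuniform capacities. We do not treat nonuniform capacities.

The profile comes from the lexicographically optimal flows of Megiddo [13] and their weighted polymatroid form, due to Fujishige [6]. Kleinberg, Rabani and Tardos [11] round fair fractional flows to unsplittable ones. Azar et al. [2] approximate all $\ell_p$ norms simultaneously in restricted assignment scheduling.

The map $\lambda\mapsto\hat\lambda$ is the adjoint of Hardy's averaging operator, and its $\ell_p$ bound is Copson's inequality [9]. The facts we use about exponential variables are classical; see Rényi [14].

## 2 Problem definitions and the profile

An instance consists of a directed graph $G=(V,E)$, a set $S$ of $k$ sinks, and rational demands $d\ge0$ on $V$. Sinks have no outgoing edges, and every node can reach a sink. We write $d(U)=\sum_{v\in U}d(v)$, $D=d(V)$ and $d_{\max}=\max_vd(v)$.

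A flow *routes* a vector $x\ge0$ if out-flow minus in-flow equals $x(v)$ at each $v\notin S$. Its *congestion* at a node $v$ is $x(v)$ plus the in-flow of $v$. We identify a confluent flow with a spanning forest of arborescences $T_s$ directed toward the sinks. Its load vector is $L=(d(T_s))_{s\in S}$. A forest covering all nodes of positive demand extends to a spanning one with the same loads.

Let $\operatorname{top}_\ell(y)$ be the sum of the $\ell$ largest entries of $y$. For nonnegative $\lambda$,

$$\operatorname{top}_\ell(\hat\lambda)=\sum_{j=1}^k\min(\ell,j)\,\frac{\lambda_j}{j}.\tag{1}$$

A function is *symmetric* if it is invariant under permutations of the coordinates. We have $y\preceq z$ exactly when $y$ is a convex combination of permutations of $z$ [12]. In that case $\Phi(y)\le\Phi(z)$ for every symmetric convex $\Phi$.

For $U\subseteq V$, let $\partial U$ be the set of nodes of $U$ that are sinks or have an edge leaving $U$. Every path from $U$ to $S$ meets $\partial U$.

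A *layering* consists of sets $\emptyset=U_0\subset U_1\subset\dots\subset U_r=V$, numbers $c_1\ge\dots\ge c_r\ge0$, and a vector $x\ge0$ that can be routed with congestion at most 1, such that

$$d=c_t\,x\ \text{ on }U_t\setminus U_{t-1},\qquad x(U_t)=|\partial U_t|\qquad(1\le t\le r).$$

Put $k_t=|\partial U_t|$, so that $0=k_0\le k_1\le\dots\le k_r=k$. Define $\lambda_j=c_t$ for $k_{t-1}<j\le k_t$.

**Lemma 1.** *A layering can be found in polynomial time. For every layering, $M(c)=\sum_j\min(c,\lambda_j)$. Hence $\lambda$ depends only on the instance, its sum is $D$, and $\lambda_1$ is the optimal splittable congestion. Every confluent flow satisfies $\lambda\preceq L$.*

The construction is the standard one of [6, 13]. Appendix A gives a full proof.

## 3 Lower bounds

Fix a rational vector $\lambda_1\ge\dots\ge\lambda_k\ge0$. In both constructions below, the demand lies on $k$ *rows*. Row $j$ consists of nodes $u_{j,1},\dots,u_{j,j}$, each of demand $\lambda_j/j$.

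**Lemma 2.** *Suppose that, for each $j<k$, every tree of a confluent flow that meets row $j$ also meets row $j+1$. Then $L\succeq\hat\lambda$.*

*Proof.* Order the trees by the first row they meet, putting last those that meet none. The trees meeting row $j$ form an initial segment of this order. So the first $\ell$ trees either cover row $j$ or each contain a node of it. In both cases they contain at least $\min(\ell,j)$ of its nodes. Sum over $j$ and apply (1). □

### 3.1 A tight instance for every profile

**Theorem 3.** *There is an instance with profile $\lambda$ on which every confluent flow has $L\succeq\hat\lambda$.*

*Proof.* Let row $k$ be the set of sinks. For $j<k$, give $u_{j,i}$ edges to $u_{j+1,i}$ and $u_{j+1,i+1}$. Lemma 2 applies to every confluent flow.

To compute the profile, let $x=1/j$ on row $j$. Send $(j+1-i)/(j+1)$ and $i/(j+1)$, respectively, along the two edges leaving $u_{j,i}$. Each node of row $j+1$ receives $j/(j+1)$, so this routes $x$ with congestion 1. Taking $U_j$ to be the first $j$ rows and $c_j=\lambda_j$ gives a layering. □

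### 3.2 NP-hardness

Given a directed graph $\Gamma$ and distinct nodes $\sigma_1,\tau_1,\sigma_2,\tau_2$, it is NP-complete to decide whether there are node-disjoint paths from $\sigma_1$ to $\tau_1$ and from $\sigma_2$ to $\tau_2$ [5]. We may assume that every node of $\Gamma$ reaches $\tau_1$ or $\tau_2$.

**Theorem 4.** *From $\Gamma$ one can build, in polynomial time, an instance with $k$ sinks and the following properties. If the disjoint paths exist, some confluent flow has load vector $\lambda$. Otherwise every confluent flow has $L\succeq\hat\lambda$.*

*Proof.* For $1\le i<j\le k$, take a copy $\Gamma_{j,i}$ of $\Gamma$ with zero demands. Add an edge from $u_{j,i}$ to its $\sigma_2$, and an edge from its $\tau_2$ to $u_{j,i+1}$.

Row $j$ has $j$ *exits*. For $i<j$, exit $i$ is the node $\tau_1$ of $\Gamma_{j,i}$. Exit $j$ is $u_{j,j}$. If $j<k$, join exit $i$ of row $j$ to the node $\sigma_1$ of $\Gamma_{j+1,i}$. Join exit $i$ of row $k$ to a new sink $s_i$ of demand zero.

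Suppose the disjoint paths exist. For each $j$, start at $u_{j,1}$ and traverse all of row $j$ using the $\sigma_2$–$\tau_2$ paths. Then cross $\Gamma_{j+1,j},\dots,\Gamma_{k,j}$ by the $\sigma_1$–$\tau_1$ paths and end at $s_j$. These $k$ routes are disjoint, and route $j$ collects demand $\lambda_j$.

Suppose the disjoint paths do not exist, and consider a tree that meets row $j-1$. Its route from that row enters some $\Gamma_{j,i}$ at $\sigma_1$. If it leaves this copy from $\tau_2$, the tree contains $u_{j,i+1}$. Otherwise the route contains a $\sigma_1$–$\tau_1$ path in the copy. The route of $u_{j,i}$ contains a path in the same copy from $\sigma_2$ to $\tau_1$ or $\tau_2$. These two paths must meet, so the tree contains $u_{j,i}$. Thus Lemma 2 applies. □

## 4 Load minimization

We describe the algorithm in Section 4.1, bound its load vector in Section 4.2, and derive the approximation ratios in Section 4.3.

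### 4.1 A layered rounding algorithm

Compute a layering and an acyclic flow $g$ that routes $x$ with congestion at most 1. At most $|\partial U_t|$ units can leave $U_t$ or end at its sinks, and $x(U_t)$ already equals this amount. Therefore:

$(*)$ No flow of $g$ enters $U_t$. Each node of $\partial U_t$ has congestion exactly 1 and sends no flow to $U_t$.

Give each sink an edge to a new node of demand zero, called a *terminal*. Each terminal $s$ represents a growing tree $T_s$, initially just $s$ itself. All terminals start out *active*, and $A$ denotes the set of active terminals.

The algorithm runs in phases $t=r,r-1,\dots,1$. At the start of phase $t$, the nodes of $\partial U_t$ are matched bijectively with $A$, and each has an edge into the tree of its partner. For $t=r$, the new edges provide this matching.

The *working graph* of phase $t$ has node set $(U_t\setminus U_{t-1})\cup\partial U_{t-1}\cup A$. The nodes of $\partial U_{t-1}$ are *entries* and have supply 1. Each $v\in U_t\setminus U_{t-1}$ has supply $x(v)$. All of $\partial U_t$ is present, since $\partial U_t\cap U_{t-1}\subseteq\partial U_{t-1}$.

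Each node of $\partial U_t$ sends one unit to its partner. Every other non-terminal keeps its outgoing flow from $g$. By $(*)$, the following invariants hold at the start of the phase.

1. The flow is acyclic and routes all supplies to the terminals.
2. Every non-terminal has out-flow at most 1.
3. Every terminal $s$ has in-flow $\alpha_s\le1$.

Throughout, we merge parallel edges, delete edges without flow, and delete non-terminals without out-flow. Such nodes have zero demand.

If an entry sends its whole unit to one terminal, invariant 3 shows that nothing else reaches that terminal. We then match the two and set them aside until the next phase. The terminal stays active.

Define the *height* of a terminal by

$$a_s=\begin{cases}d(T_s)-c_t(1-\alpha_s)&\text{if }s\in A,\\ d(T_s)&\text{otherwise.}\end{cases}$$

A *closed tree* is a nonempty subgraph $K$ of the working graph that is a tree when directions are ignored and has these properties:

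- every edge of $K$ ends at a terminal;
- $K$ contains all edges entering its terminals and all edges leaving its non-terminals;
- every non-terminal of $K$ has at least two outgoing edges.

**LAYERED, phase $t$:** While the working graph is nonempty, do the following.

1. **Aggregation:** Suppose a node $v$ other than an entry has a single outgoing edge, which leads to a terminal $s$. Attach $v$ to $T_s$ by a corresponding original edge, contract $v$ into $s$, and restart the loop.

2. **Cycle breaking:** Form an auxiliary graph by adding the reverse of each edge that enters a terminal. Suppose it has a simple directed cycle of length at least 3. Decrease the flow on the edges that the cycle uses forward, and increase it equally on those it uses in reverse. Stop when an edge vanishes, and restart the loop.

3. **Capped balancing:** Find a closed tree $K$. Let $P$ denote its current set of terminals with $\alpha_s<1$, and $\mu$ their average height. While the heights on $P$ are unequal:
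   - Choose $s,s'\in P$ with $a_s>\mu>a_{s'}$.
   - At each non-terminal on the $s$–$s'$ path in $K$, shift $\delta$ units from the edge toward $s$ to the edge toward $s'$. Take the largest $\delta$ that keeps flows nonnegative, $\alpha_{s'}\le1$, and $a_s\ge\mu\ge a_{s'}$.
   - If an edge vanishes, restart the main loop.

4. **Deactivation:** Choose $J\in P$ with the least in-flow, and hang $K$ from $J$. The children of $J$ withdraw all their flow from it. Proceeding downward, whenever a terminal has in-flow above 1, its children withdraw exactly the excess. A node that withdraws flow from its parent sends that flow to one of its own children. Finally, deactivate $J$ and remove it from the working graph.

After phase 1, output the trees without their terminals. Steps 1 and 2 are the operations of [3].

**Theorem 5.** *On any instance with profile $\lambda$, LAYERED runs in deterministic polynomial time and finds a confluent flow that routes all demands and satisfies $L\preceq\hat\lambda$.*

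We first determine how each step changes the heights.

**Lemma 6 (Aggregation and cycle breaking).** *Steps 1 and 2 preserve the invariants and all heights. If neither applies, a closed tree can be found, and its set $P$ is nonempty.*

*Proof.* Aggregation lowers $\alpha_s$ by $x(v)$ and raises $d(T_s)$ by $c_tx(v)$, so $a_s$ is unchanged.

In step 2, a terminal on the cycle loses flow on one incoming edge and gains the same amount on another. A non-terminal on the cycle either loses equal amounts of in-flow and out-flow, or moves flow between two outgoing edges. This proves the first statement.

Suppose neither step applies. Let $K$ be a strongly connected component of the auxiliary graph that no edge leaves. It contains a terminal, because every node reaches one.

Each edge within $K$ lies on a simple directed cycle, which must have length 2. Since the flow is acyclic, that cycle consists of an edge into a terminal and its reverse. An undirected cycle among these flow edges would give a longer directed cycle, so they form a tree.

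No auxiliary edge leaves $K$, which gives the second property of a closed tree. A non-terminal of $K$ with only one outgoing edge would have been aggregated or set aside, which gives the third.

If $K$ has $m$ terminals and $n$ non-terminals, counting edges gives $m+n-1\ge2n$. The total in-flow of its terminals is thus at most $n\le m-1$, so $P\ne\emptyset$. □

**Lemma 7 (Capped balancing).** *Each shift in step 3 preserves the invariants. It replaces $a$ by a convex combination of $a$ and the vector obtained by exchanging two active coordinates. One execution of step 3 makes at most $k^2$ shifts.*

*Proof.* If $c_t=0$, no demand has yet been aggregated. All heights are then zero and no shift occurs.

Otherwise, a shift changes no out-flow, and changes in-flow only at $s$ and $s'$. It moves height $c_t\delta$ from $s$ to $s'$ without reversing their order. This proves the first two statements.

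Each shift deletes an edge, removes a terminal from $P$, or brings one more member of $P$ to height $\mu$. No terminal joins $P$ during the step, and $\mu$ changes only when $P$ does. The bound follows. □

**Lemma 8 (Deactivation).** *Step 4 is well defined and preserves the invariants. It replaces $a$ by $a+c_tq$, where $q$ is a probability vector supported on $P$ and $q_J=\max_sq_s$.*

*Proof.* A terminal receives at most one unit from its parent, so its children supply at least its excess over 1. Each non-terminal has a child. Hence all withdrawals are possible.

The new in-flows satisfy $\alpha'_J=0$, and $\alpha_s\le\alpha'_s\le1$ for the other terminals of $K$. Put $q_J=1-\alpha_J$ and $q_s=\alpha'_s-\alpha_s$ for $s\ne J$. Total in-flow is conserved, so these numbers sum to 1. On $K$ we have $q_s\le1-\alpha_s\le1-\alpha_J$. Thus $q$ is supported on $P$ and is largest at $J$.

By the definition of height, each $a_s$ increases by $c_tq_s$. This includes $a_J$, which becomes $d(T_J)$. □

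### 4.2 Bounding the load vector

Let $X_A$ be the random vector with independent exponential entries of mean 1 on $A$ and zeros elsewhere. For a convex function $\Phi:\mathbb R^k\to\mathbb R$, define the potential

$$\Psi(a,A)=\mathbb E\,\Phi(a+X_A).$$

It is convex in $a$, and $\Psi(a,\emptyset)=\Phi(a)$.

**Lemma 9.** *For every probability vector $q$ supported on $A$,*

$$\sum_{j:\,q_j>0}q_j\,\Psi(a+q,\,A\setminus\{j\})\le\Psi(a,A).$$

*Proof.* Let $\xi$ be the minimum of $(X_A)_j/q_j$ over the indices with $q_j>0$. Let $I$ be the minimizing index, and put $Y=X_A-\xi q$.

On the event $I=j$, the change of variables $(\xi,Y)\mapsto\xi q+Y$ has Jacobian $q_j$. The density of $(\xi,Y)$ on this event is therefore

$$q_j\,e^{-\xi}\prod_{i\in A\setminus\{j\}}e^{-Y_i}\qquad(\xi\ge0,\ Y_i\ge0).$$

So $\xi$ has mean 1 and is independent of $(I,Y)$. Also $I=j$ has probability $q_j$, and given this event, $Y$ is distributed as $X_{A\setminus\{j\}}$. Jensen's inequality in $\xi$ gives $\mathbb E\,\Phi(a+\xi q+Y)\ge\mathbb E\,\Phi(a+q+Y)$, which is the claim. □

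**Lemma 10.** *Let $\Phi$ be symmetric and convex, and let $a$ be constant on $P\subseteq A$. Let $q$ be a probability vector supported on $P$ with $q_J=\max_sq_s$. Then $\Psi(a+q,A\setminus\{J\})\le\Psi(a,A)$.*

*Proof.* Suppose first that $q$ is uniform on a subset of $P$ containing $J$. By symmetry, all the potentials on the left side of Lemma 9 are equal, and the claim follows.

A general $q$ is a convex combination of the uniform vectors on its nonempty level sets $\{s:q_s\ge\theta\}$, $\theta>0$. Each of these sets contains $J$, so convexity of $\Psi$ finishes the proof. □

**Proof of Theorem 5:** Each pass through the main loop removes a node or an edge. By Lemma 7, the number of operations is polynomial.

In a phase with $c_t>0$, the initial flows, supplies and numbers $a_s/c_t$ have a common denominator of polynomial length. The updates to them use only additions, subtractions and averages over $P$. Each shift thus multiplies the common denominator by at most $k$. When $c_t=0$ there are no shifts. Hence all numbers keep polynomial length.

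At the end of phase $t$, every node of $U_t\setminus U_{t-1}$ with positive demand has been aggregated. The active terminals are matched with $\partial U_{t-1}$, as the next phase requires. Each has in-flow 1, so the change of phase does not alter its height.

During phase $t$, the number of active terminals falls from $k_t$ to $k_{t-1}$. Thus every deactivation has $c_t=\lambda_{|A|}$, with $|A|$ measured before the step. The algorithm starts with $a=0$ and ends with $A=\emptyset$ and $a=L$.

By Lemmas 6–8, we can record the execution as a sequence of moves of two types:

- (i) Replace $a$ by a specified convex combination of $a$ and the vector obtained by exchanging two specified active coordinates.
- (ii) For a specified triple $(P,J,q)$, replace the entries on $P$ by their average, add $\lambda_{|A|}q$, and remove $J$ from $A$.

The averaging in (ii) has no effect in the actual execution, because step 3 has already equalized the heights on $P$.

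Now hold all the specified data fixed. Replay the moves from $a=0$ with another vector $\nu\in\mathbb R^k$ in place of $\lambda$, and call the final vector $R(\nu)$. The replay need not correspond to any flow. The map $R$ is linear, and $R(\lambda)=L$.

Let $\nu^{(n)}$ consist of $n$ ones followed by $k-n$ zeros, and take $\Phi=\operatorname{top}_\ell$. In the replay for $\nu^{(n)}$, we still have $a=0$ at the first moment when $|A|=n$. From that moment on, the potential never increases. Move (i) and the averaging in (ii) do not increase it, because $\Psi(\cdot,A)$ is convex and invariant under permutations of $A$. Lemma 10 covers the rest of move (ii).

The $i$th largest of $n$ independent exponentials of mean 1 has expectation $\sum_{j=i}^n1/j$ [14]. Let $h^{(n)}$ be the vector of these expectations, padded with zeros to length $k$. Comparing the final potential with its value when $|A|$ first equals $n$, we obtain

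$$\operatorname{top}_\ell\big(R(\nu^{(n)})\big)\le\operatorname{top}_\ell\big(h^{(n)}\big)=\sum_{j=1}^n\frac{\min(\ell,j)}j.$$

Put $\lambda_{k+1}=0$. Then $\lambda=\sum_n(\lambda_n-\lambda_{n+1})\nu^{(n)}$, with nonnegative coefficients. Since $R$ is linear and $\operatorname{top}_\ell$ is sublinear,

$$\operatorname{top}_\ell(L)\le\sum_{n=1}^k(\lambda_n-\lambda_{n+1})\sum_{j=1}^n\frac{\min(\ell,j)}j=\operatorname{top}_\ell(\hat\lambda),$$

where the equality is (1). Both $L$ and $\hat\lambda$ sum to $D$, so $L\preceq\hat\lambda$. □

### 4.3 Optimal ratios for symmetric norms

For a symmetric norm on $\mathbb R^k$, define

$$\gamma=\max\Big\{\|\hat\lambda\|/\|\lambda\|\;:\;\lambda_1\ge\dots\ge\lambda_k\ge0,\ \lambda\ne0\Big\}.$$

**Theorem 11.** *For every symmetric norm, the output of LAYERED is a $\gamma$-approximation to the minimum of $\|L\|$ over confluent flows. For fixed $k$ and a fixed symmetric norm, no polynomial-time algorithm has a smaller constant ratio unless P = NP. Moreover:*

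1. *For the $\ell_p$ norm with $1<p<\infty$, we have $p\,(1-H_k^{-1/p})\le\gamma\le p$.*
2. *For the sum of the $\ell$ largest absolute values, $\gamma=1+H_k-H_\ell$.*

*Proof.* Let $L^*$ be the load vector of an optimal flow. Theorem 5 and Lemma 1 give

$$\|L\|\le\|\hat\lambda\|\le\gamma\|\lambda\|\le\gamma\|L^*\|.$$

Suppose an algorithm has ratio $\gamma'<\gamma$. Choose a rational nonincreasing $\lambda\ge0$ with $\|\hat\lambda\|>\gamma'\|\lambda\|$, and run the algorithm on the instance of Theorem 4. Its output majorizes $\hat\lambda$ if and only if the disjoint paths do not exist. This condition can be tested in polynomial time.

The upper bound in part 1 is Copson's inequality, whose short proof we recall. Put $\hat\lambda_{k+1}=0$. Convexity gives $\hat\lambda_i^p-\hat\lambda_{i+1}^p\le p\,\hat\lambda_i^{p-1}\lambda_i/i$. Multiply by $i$, sum, and apply Hölder's inequality:

$$\|\hat\lambda\|_p^p\le p\sum_i\hat\lambda_i^{p-1}\lambda_i\le p\,\|\hat\lambda\|_p^{p-1}\|\lambda\|_p.$$

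For the lower bound take $\lambda_j=j^{-1/p}$, so that $\|\lambda\|_p=H_k^{1/p}$. Comparison with an integral gives $\hat\lambda_i\ge p(i^{-1/p}-k^{-1/p})\ge0$. By the triangle inequality, $\|\hat\lambda\|_p\ge p(H_k^{1/p}-1)$.

For part 2, equation (1) reads $\operatorname{top}_\ell(\hat\lambda)=\operatorname{top}_\ell(\lambda)+\sum_{j>\ell}\ell\lambda_j/j$. For $j>\ell$ we have $\ell\lambda_j\le\operatorname{top}_\ell(\lambda)$, with equality when $\lambda$ is constant. □

## 5 Maximizing the routed demand

We now require congestion at most 1. Each node's demand must be either routed in full or dropped.

**Theorem 12.** *Suppose a splittable flow routes all demands with congestion at most 1, and let $\beta=\max(1/2,\,1-d_{\max})$. In polynomial time, one can find a set of nodes with total demand at least $(1-e^{-\beta})D$, and a confluent flow that routes their demands with congestion at most 1.*

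*Proof.* The hypothesis gives $d_{\max}\le\lambda_1\le1$. Run LAYERED. In each tree, select nodes in nonincreasing order of demand, stopping before the total would exceed 1.

If the selection stops early, the first rejected demand is at most $d_{\max}$ and at most the selected total. That total therefore exceeds $\beta$. So we route at least $W(L)$, where $W(y)=\sum_i\min(y_i,\beta)$.

The function $W$ is symmetric and concave. Jensen's inequality, applied to $n$ sorted exponentials, gives $W(h^{(n)})\ge n(1-e^{-\beta})$. Also $\hat\lambda=\sum_n(\lambda_n-\lambda_{n+1})h^{(n)}$, and these coefficients sum to $\lambda_1\le1$. Since $W(0)=0$,

$$W(L)\ge W(\hat\lambda)\ge\sum_n(\lambda_n-\lambda_{n+1})\,n\,(1-e^{-\beta})=(1-e^{-\beta})D.\qquad\square$$

The limit $1-1/e$ for small demands is best possible. Take the instance of Theorem 3 with $\lambda=\mathbf 1$, so that $D=k$. Spread each node's demand over many new nodes, each with a single edge to it. A confluent flow of congestion at most 1 then routes no more than

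$$\sum_{i=1}^k\min\big(h^{(k)}_i,1\big)\le H_k+\sum_{i=1}^k\min\Big(\ln\frac ki,\,1\Big)\le H_k+\Big(1-\frac1e\Big)k.$$

We do not know the best constant for arbitrary demands.

## 6 Confluent flows under asymmetric objectives

Majorization does not say which sinks receive the large loads. The following existence theorem controls individual sinks, and applies to all convex objectives.

**Theorem 13.** *Suppose a splittable flow routes all demands with congestion at most 1, and has congestion $b_s$ at sink $s$. There is a probability distribution on confluent flows such that*

$$\mathbb E\,\Phi(L)\le\mathbb E\,\Phi(b+X_S-\mathbf 1)$$

*for every convex $\Phi:\mathbb R^S\to\mathbb R$. In particular, $\mathbb E\,L=b$, and $\Pr[L_s\ge b_s+t]\le e^{-t}$ for all $s\in S$ and $t\ge0$.*

Without symmetry, balancing can increase the potential. We replace it by a random deactivation.

Consider a closed tree with in-flow vector $\alpha\le\mathbf 1$, and let $e_j$ be the $j$th unit vector. A probability vector $q$ on its terminals *empties* $j$ if:

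- $q\le\mathbf 1-\alpha$ and $q_j=1-\alpha_j$; and
- the non-terminals can redistribute their out-flows over their edges so that the in-flow vector becomes $\alpha+q-e_j$.

**Lemma 14.** *For every such tree there is a random probability vector $Q$, taking finitely many values, with the following property. If $J$ is drawn from $Q$, then $q^j=\mathbb E[Q\mid J=j]$ empties $j$ whenever $\Pr[J=j]>0$.*

The proof is in Appendix B.

**Proof of Theorem 13:** Cancel flow cycles, which does not change $b$. Run a single phase on the whole graph, with supplies $d$, multiplier $c_t=1$, and no entries. Each sink $s$ initially sends $b_s$ to its terminal. The invariants hold, and the initial height vector is $b-\mathbf 1$.

Replace steps 3 and 4 as follows. Find a closed tree, draw $J$ as in Lemma 14, perform the redistribution for $q^J$, and deactivate $J$. This preserves the invariants and changes $a$ to $a+q^J$. Jensen's inequality and then Lemma 9, applied to each value of $Q$, give

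$$\mathbb E\,\Psi(a+q^J,A\setminus\{J\})\le\mathbb E\,\Psi(a+Q,A\setminus\{J\})\le\Psi(a,A).$$

The process does not depend on $\Phi$. It ends after a bounded number of steps with $a=L$ and $A=\emptyset$, which proves the inequality.

Taking $\Phi(y)=\pm y_s$ gives the expectation. Taking $\Phi(y)=\max(y_s-b_s-t+1,\,0)$ gives the tail bound. □

## A Proofs for Section 2

**Proof of Lemma 1:** Call $x\ge0$ *feasible* if it can be routed with congestion at most 1. We claim that this holds exactly when

$$x(U)\le|\partial U|\qquad\text{for all }U\subseteq V.\tag{2}$$

Necessity follows because every path from $U$ to $S$ meets $\partial U$. Conversely, suppose $x$ is infeasible. The max-flow min-cut theorem with node capacities gives a set $Z$ with $|Z|<x(U)$, where $U$ is the set of nodes all of whose paths to $S$ meet $Z$. Since $\partial U\subseteq Z$, this violates (2).

Let $N[v]$ consist of $v$ and its out-neighbors. Then

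$$|\partial U|=|U|-\sum_{v\notin S}\mathbf 1\big[N[v]\subseteq U\big].$$

Each indicator is supermodular in $U$, so $|\partial U|$ is submodular. For feasible $x$, the sets that are tight in (2) are therefore closed under union. The largest tight set consists of the nodes $v$ for which $x(v)$ alone cannot be increased. It can be found by linear programming.

*Construction.* Start with $x=0$, for which only $U_0=\emptyset$ is tight. While $U_{t-1}\ne V$, perform stage $t$ as follows.

Let $w=d$ if some node outside $U_{t-1}$ has positive demand, and let $w=\mathbf 1$ otherwise. Keep $x$ fixed on $U_{t-1}$. Elsewhere set $x=\rho_tw$, with $\rho_t$ as large as feasibility allows. Let $U_t$ be the largest tight set. Put $c_t=1/\rho_t$ in the first case and $c_t=0$ in the second.

Before the stage, $x=\rho w$ outside $U_{t-1}$. Here $\rho=0$ at the first stage of either case, and $\rho=\rho_{t-1}$ otherwise. No tight set contains a node outside $U_{t-1}$, so $\rho_t>\rho$. Thus the $c_t$ are well defined and nonincreasing.

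The set $U_{t-1}$ stays tight, and maximality of $\rho_t$ gives $w(U_t\setminus U_{t-1})>0$. So we obtain a layering after at most $|V|$ stages. Each $\rho_t$ is found by a linear program. It equals $(k_t-k_{t-1})/w(U_t\setminus U_{t-1})$, and hence has polynomial length.

*The formula for $M(c)$.* Take any layering. The vector equal to $\min(c,c_t)\,x$ on $U_t\setminus U_{t-1}$ is at most $d$ and at most $cx$. Its sum is $\sum_j\min(c,\lambda_j)$, so $M(c)$ is at least this value.

Conversely, let $t$ be the last index with $c_t\ge c$, or $t=0$ if there is none. At most $ck_t$ units can be routed from $U_t$. Hence

$$M(c)\le ck_t+d(V\setminus U_t)=\sum_j\min(c,\lambda_j).$$

*The lower bound.* Every tree of a confluent flow that meets $U_t$ contains a node of $\partial U_t$. So at most $k_t$ trees cover $U_t$, and

$$\operatorname{top}_{k_t}(L)\ge d(U_t)=\operatorname{top}_{k_t}(\lambda).$$

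For $k_{t-1}\le\ell\le k_t$, the sequence $\operatorname{top}_\ell(L)$ is concave in $\ell$, while $\operatorname{top}_\ell(\lambda)$ is affine. The inequality therefore holds for all $\ell$. Both vectors sum to $D$, so $\lambda\preceq L$. □

## B Proofs for Section 6

**Proof of Lemma 14:** Hang the tree from a terminal. At each non-terminal, keep one child and discard the subtrees of the others. The flow on discarded edges will not be changed. Every remaining terminal keeps all of its edges.

It thus suffices to treat trees in which each non-terminal has exactly two edges, with positive flows of sum at most 1, and each terminal has in-flow at most 1. We use induction on the number of terminals. For a single terminal $s$, we have $\alpha_s=0$ and take $Q=e_s$.

Otherwise, let $s$ be a leaf, $v$ its neighbor, and $u$ the other neighbor of $v$. Let $y$ and $z$ be the flows on $(v,s)$ and $(v,u)$. Then $\alpha_s=y$ and $y+z\le1$.

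Delete $s$ and $v$. The smaller tree has in-flows $\alpha'$, where $\alpha'_u=\alpha_u-z$. By induction it has a suitable random vector $Q'$, whose conditional means we denote by $p^j$.

Put $\theta=z/(1-\alpha'_u)$, which lies in $(0,1]$. Let $B$ be the linear map that splits coordinate $u$ according to

$$(Bp)_s=\theta p_u,\qquad(Bp)_u=(1-\theta)p_u,$$

and leaves the other coordinates unchanged. For the random vector $BQ'$, the conditional mean given an outcome $j\ne s$ is $Bp^j$. Given the outcome $s$, it is $Bp^u$. Throughout, we consider only outcomes of positive probability.

*Outcomes $j\ne s$.* Since $p^j_u\le1-\alpha'_u$, we have

$$(Bp^j)_s\le z\le1-\alpha_s,\qquad(Bp^j)_u\le1-\alpha'_u-z=1-\alpha_u.$$

The second bound is an equality when $j=u$. Perform the redistribution for $p^j$ in the smaller tree, and let $v$ move $\theta p^j_u\le z$ units from $u$ to $s$. The resulting in-flow vector is $\alpha+Bp^j-e_j$. Hence $Bp^j$ empties $j$.

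*The outcome $s$.* If this outcome has probability zero, take $Q=BQ'$. Otherwise $p^u_u=1-\alpha'_u$, so $Bp^u=p^u+z(e_s-e_u)$. Set

$$\kappa=\frac y{1-z}\in(0,1],\qquad q=\kappa\,Bp^u+(1-\kappa)e_s.$$

Then $q_s=1-y$ and $q\le\mathbf 1-\alpha$. Moreover,

$$q-e_s=\kappa\,(p^u-e_u)+y\,(e_u-e_s).$$

To realize this change, perform a $\kappa$ fraction of the redistribution for $p^u$ in the smaller tree, and let $v$ move all $y$ units from $s$ to $u$. Thus $q$ empties $s$.

Finally, let $Q$ equal $e_s$ with probability $\eta$, and $BQ'$ otherwise. This leaves the conditional means for $j\ne s$ unchanged. The conditional mean given $s$ becomes a convex combination of $Bp^u$ and $e_s$. As $\eta$ ranges over $[0,1)$, the weight on $Bp^u$ takes every value in $(0,1]$. Choose $\eta$ so that this weight is $\kappa$. □
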